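# Multiscale differential Riccati equations on long time intervals: an instability threshold for microstructure-independent bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider differential Riccati equations for a multiscale diffusion on the unit cube with reaction rate $\mu$, distributed control on an open subset, and observation of the whole state. The known error bounds for the localized orthogonal decomposition are independent of the microstructure, but they depend on the time horizon. We ask whether they can be independent of both, and show that this is decided by a threshold $\mu_*$. For $\mu<\mu_*$ and a sufficiently accurate reference mesh, the method converges with order two, up to a logarithm, uniformly in time and in the coefficient. For $\mu>\mu_*$, not even the exact solution has such a uniform bound. The threshold is infinite in one and two dimensions. In three dimensions, if the control region is not dense, it is comparable to $\alpha\,(\beta/(\beta-\alpha))^4$, where $\alpha<\beta$ are the ellipticity bounds. This holds both for symmetric matrix coefficients and for scalar coefficients that are piecewise constant on arbitrarily fine grids. The main step is the construction, for every large $\lambda$, of a matrix coefficient within $O(\lambda^{-1/4})$ of the identity that has an eigenfunction with eigenvalue $\lambda$ supported in a fixed ball. The exponent $1/4$ is optimal.

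## 1. Introduction

A linear quadratic regulator (LQR) problem asks for an input $u$ that keeps the state $x$ of a system small at moderate expense. We study the state equation and cost functional

$$\dot x=(\mathcal A+\mu)x+\mathcal Bu,\quad x(0)=x_0,\qquad J(u)=\int_0^T\|x\|^2+\|u\|^2\,dt. \tag{1.1}$$

Here $\mathcal Ax=\nabla\cdot(\kappa\nabla x)$, and $\mathcal B$ lets the input act on a subdomain $\omega$. The number $\mu\ge0$ is a reaction rate or, equivalently, a decay rate that the designer imposes on pure diffusion. The optimal cost is $(X(T)x_0,x_0)$ and the optimal input is $-\mathcal B^*X(T-t)x(t)$, where $X$ solves the differential Riccati equation (DRE)

$$\dot X=(\mathcal A+\mu)X+X(\mathcal A+\mu)+I-X\mathcal B\mathcal B^*X,\qquad X(0)=0. \tag{1.2}$$

For $\mu=0$ and rapidly varying $\kappa$, Målqvist, Persson and Stillfjord [20] approximated such equations by the localized orthogonal decomposition (LOD) of [11, 21]. They obtained the order $H^2\log H^{-1}$, known for finite elements from [15], with a constant that involves the ellipticity bounds $\alpha,\beta$ but not the variations of $\kappa$. The constant does depend on $T$, as it does in the recent fully discrete analysis [10]. A shift by $\mu$ is harmless on a bounded interval, but an unstable system has to be regulated for a long time. Estimates for the infinite horizon [17] rest on stabilizability, and it is not clear that this property is uniform in $\kappa$. We therefore ask: *for which $\mu$ can the bounds be independent of both the microstructure and the horizon?*

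Our main result answers this for $\Omega=(0,1)^d$ and an open control region that is not dense. There is a threshold $\mu_*$ below which such bounds hold and above which the exact solution is already not uniformly bounded. It is infinite for $d\le2$. For $d=3$,

$$c\,\alpha\Big(\frac{\beta}{\beta-\alpha}\Big)^4\le\mu_*\le C\,\alpha\Big(\frac{\beta}{\beta-\alpha}\Big)^4, \tag{1.3}$$

where $c$ and $C$ depend only on $\omega$. Thus any contrast $\beta/\alpha=1+\eta>1$ limits the rates that can be handled uniformly, and for small $\eta$ the limit is of order $\alpha\eta^{-4}$. This remains true if only scalar, piecewise constant coefficients are admitted, as in the experiments of [20], although each such medium can be stabilized at every rate.

By the Fattorini–Hautus criterion [3], stabilization is obstructed by eigenfunctions that vanish on $\omega$. In the plane there are none [1], and in one dimension even uniform null controllability is known [2, 19]. In three dimensions, unique continuation fails for Hölder coefficients by the examples of Pliś [26], Miller [25] and Mandache [22]. The closest earlier result is due to Filonov [6], who constructed a compactly supported eigenfunction; see also [16] for doubly exponential decay on a cylinder. Filonov's example already shows that $\mu_*$ is finite for some contrast. To our knowledge, the relation between the contrast and the lowest such eigenvalue has not been determined before.

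The lower bound in (1.3) uses the half-derivative loss in a standard Carleman estimate [8, 13, 18]. The main work is to show that this loss is attained. We glue real waves of wavelength $\lambda^{-1/2}$ on patches of size $\lambda^{-1/4}$, so that the errors from cutting off and from curvature both have relative size $\lambda^{-1/4}$. This is the balance of scales in Meshkov's example for Schrödinger operators [24], which has a real-valued version on cylinders [7]. We cancel the errors by resonant oscillations of a scalar coefficient, a device familiar in one dimension [5]. The remaining residual is then moved away from the critical points of the approximate eigenfunction, to where a matrix coefficient can absorb it.

The paper is arranged as follows. Section 2 fixes the assumptions and defines the threshold, and Section 3 recalls the discretization. Section 4 contains the error analysis on long time intervals. We prove (1.3) in Section 5 and discuss extensions in Section 6.

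## 2. Setting

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\Omega)$, and also use $\|\cdot\|$ for the operator norm. Let $\mathcal K_{\rm sym}$ be the set of measurable symmetric matrix fields with $\alpha I\le\kappa\le\beta I$. Let $\mathcal K_{\rm grid}$ consist of the scalar fields in $\mathcal K_{\rm sym}$ that are constant on the cells of some dyadic grid.

**Assumption 2.1.** We have $\Omega=(0,1)^d$ with $d\le3$, and $0<\alpha<\beta$. The set $\omega\subset\Omega$ is open and nonempty, and $\Omega\setminus\overline\omega\ne\emptyset$. The operator $\mathcal B:L^2(\omega)\to L^2$ is extension by zero. The coefficient belongs to a class $\mathcal K$ with $\mathcal K_{\rm grid}\subset\mathcal K\subset\mathcal K_{\rm sym}$, and $\mathcal A$ carries homogeneous Dirichlet conditions.

Put $G_\kappa=(-\mathcal A)^{-1}$. Convergence in the metric $\|G_\kappa-G_{\kappa'}\|$ is G-convergence, and we use three classical facts about it [14].

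- The set $\mathcal K_{\rm sym}$ is compact.
- Almost everywhere convergence in $\mathcal K_{\rm sym}$ implies G-convergence.
- Suppose that $\Omega$ is divided into finitely many cubes, each filled with a periodic coefficient whose period tends to zero. Then the G-limit equals the corresponding homogenized matrix on each cube.

We denote the G-closure of $\mathcal K$ by $\overline{\mathcal K}$.

**Definition 2.2.** A number $\lambda$ is a *hidden eigenvalue* of $\kappa$ if $-\mathcal Aw=\lambda w$ for some nonzero $w\in H_0^1(\Omega)$ that vanishes on $\omega$. The *threshold* $\mu_*\in(0,\infty]$ is the infimum of all hidden eigenvalues of all $\kappa\in\overline{\mathcal K}$.

**Remark 2.3.** No $\kappa\in\mathcal K_{\rm grid}$ has a hidden eigenvalue. An eigenfunction is analytic in each cell. If it vanishes in one cell, it solves a constant-coefficient equation across each face of that cell, and so it vanishes in the adjacent cells. The closure in Definition 2.2 is therefore essential.

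## 3. Spatial discretization

Let $V_h\subset H_0^1(\Omega)$ be a fine space of continuous piecewise affine functions. Let $V_{\rm ms}\subset V_h$ be the LOD space of [20, Section 3.1], built on a quasi-uniform coarse mesh of size $H$. We denote the Galerkin solution operators of the elliptic problem in these spaces by $G_h$ and $G_{\rm ms}$. Both are self-adjoint and nonnegative on $L^2$.

If the number of layers in the correction patches is a sufficiently large multiple of $\log H^{-1}$, then $\|G_h-G_{\rm ms}\|\le CH^2$. The constant depends only on $\alpha$, $\beta$ and the regularity of the coarse mesh [11, 21].

**Assumption 3.1.** The patches are chosen in this way, and the reference mesh resolves $\kappa$ in the sense that $\|G_\kappa-G_h\|\le H^2$.

It follows that

$$\|G_\kappa-G_{\rm ms}\|\le CH^2. \tag{3.1}$$

We let $X^{\rm ms}$ be the Galerkin approximation of (1.2) in $V_{\rm ms}$, extended by zero on the orthogonal complement of $V_{\rm ms}$.

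## 4. Error analysis

The generic constants $C,c>0$ in this section never depend on the individual coefficient $\kappa\in\mathcal K$.

### 4.1. Preliminaries

For an exact or Galerkin solution operator $G$, put $E(t)=e^{\mu t}e^{-t/G}$, taken to be zero on $\ker G$. Given a bounded self-adjoint $Z\ge0$, let $\Phi^G_t(Z)=Y(t)$ solve

$$Y(t)=E(t)ZE(t)+\int_0^tE(t-s)\big(I-Y(s)\mathcal B\mathcal B^*Y(s)\big)E(t-s)\,ds. \tag{4.1}$$

This is the value operator of (1.1), or of its discretization, with horizon $t$ and the added terminal cost $(Zx(t),x(t))$; see [4, Part IV]. In particular, $0\le\Phi_t^G(Z)\le e^{2\mu t}(\|Z\|+t)$. We omit the superscript when $G=G_\kappa$, so that $X(t)=\Phi_t(0)$.

The first lemma is the argument of [20] in the form that we need.

**Lemma 4.1.** *Let $\|G-G'\|\le\delta\le1/2$ and $0\le Z\le R$. For $0<t\le T$,*

$$\|\Phi^G_t(Z)-\Phi^{G'}_t(Z)\|\le C\delta\big(\log\delta^{-1}+t^{-1}\|Z\|\big),$$

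*where $C$ depends only on $T$, $\mu$ and $R$.*

*Proof.* We have $e^{-t/G}=\frac1{2\pi\mathrm i}\int e^{zt}G(I+zG)^{-1}dz$, with the integral taken over the rays $\arg z=\pm3\pi/4$. On these rays, the operator

$$G(I+zG)^{-1}-G'(I+zG')^{-1}=(I+zG)^{-1}(G-G')(I+zG')^{-1}$$

has norm at most $2\delta$. Hence $\|E(t)-E'(t)\|\le C\min(1,\delta/t)$. Subtracting the two versions of (4.1) shows that the norm $e(t)$ of the difference satisfies

$$e(t)\le C\|Z\|\min(1,\delta/t)+C\delta\log\delta^{-1}+C\int_0^te(s)\,ds.$$

Grönwall's lemma gives the claim. ∎

**Lemma 4.2.** *Let Assumption 2.1 hold and let $0\le\mu<\mu_*$. For every $\kappa\in\mathcal K$ and $x_0\in L^2$ there is an input such that*

$$\sup_{t\ge0}\|x(t)\|^2+\int_0^\infty\|x\|^2+\|u\|^2\,dt\le C\|x_0\|^2.$$

*Proof.* Fix $\mu'\in(\mu,\mu_*)$, and let $Y_\kappa$ be the span of the eigenfunctions of $-\mathcal A$ with eigenvalues at most $\mu'$. We claim that

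$$\int_0^1\|e^{t\mathcal A}y\|_{L^2(\omega)}^2\,dt\ge c\|y\|^2,\qquad y\in Y_\kappa. \tag{4.2}$$

Otherwise the left-hand side tends to zero along unit vectors $y_n\in Y_{\kappa_n}$. These are bounded in $H_0^1$. After passing to a subsequence, $y_n\to y$ in $L^2$ and $G_{\kappa_n}\to G_\kappa$ with $\kappa\in\overline{\mathcal K}$.

Continuous functions of $G_{\kappa_n}$ then converge in norm. The function $g\mapsto(1/\mu'-g)_+$ shows that $y\in Y_\kappa$. The functions $g\mapsto e^{-t/g}$ show that $e^{t\mathcal A}y=0$ on $\omega$ for $0\le t\le1$. Distinct exponentials are linearly independent, so every eigencomponent of $y$ vanishes on $\omega$. This contradicts $\mu'<\mu_*$.

By (4.2), the controllability Gramian of the component of the state in $Y_\kappa$ is bounded from below. An input of norm at most $C\|x_0\|$ therefore steers this component to zero at time $1$. Thereafter we take $u=0$, and the state decays at rate at least $\mu'-\mu$. ∎

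**Lemma 4.3.** *Under the assumptions of Lemma 4.2, let $0\le Z,Z'\le R$. Then, for all $t\ge0$ and with constants that may depend on $R$,*

$$\|\Phi_t(Z)\|\le C,\qquad\|\Phi_t(Z)-\Phi_t(Z')\|\le Ce^{-ct}\|Z-Z'\|.$$

*Proof.* The first bound follows from Lemma 4.2. Let $(x,u)$ be optimal for the horizon $t$ and the terminal weight $Z'$. The remaining cost $j(s)=(\Phi_{t-s}(Z')x(s),x(s))$ satisfies $j'=-\|x\|^2-\|u\|^2\le-cj$. Thus $j(s)\le Ce^{-cs}\|x_0\|^2$.

For $t\ge1$, the variation of constants formula gives

$$\|x(t)\|^2\le C\int_{t-1}^t\|x\|^2+\|u\|^2\,ds\le Cj(t-1)\le Ce^{-ct}\|x_0\|^2.$$

For $t<1$, it gives $\|x(t)\|\le C\|x_0\|$ directly. Using the same input with the terminal weight $Z$, we find

$$\big((\Phi_t(Z)-\Phi_t(Z'))x_0,x_0\big)\le\big((Z-Z')x(t),x(t)\big).$$

Exchanging $Z$ and $Z'$ completes the proof. ∎

### 4.2. Estimates for all times

**Theorem 4.4.** *Suppose that Assumption 2.1 holds.*

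*(i) Let $0\le\mu<\mu_*$. There are $C,H_0>0$, independent of $\kappa\in\mathcal K$, such that $\sup_{t\ge0}\|X(t)\|\le C$ and, under Assumption 3.1,*

$$\sup_{t\ge0}\|X(t)-X^{\rm ms}(t)\|\le CH^2\log H^{-1},\qquad H\le H_0.$$

*(ii) Let $\mu>\mu_*$. There is $\lambda<\mu$ such that*

$$\sup_{\kappa\in\mathcal K}\|X(t)\|\ge\frac{e^{2(\mu-\lambda)t}-1}{2(\mu-\lambda)},\qquad t\ge0.$$

*Proof.* (i) By Lemma 4.3, $C_1=\sup_{\kappa,t}\|X(t)\|$ is finite. Given $t>0$, choose $0=t_0<t_1<\dots<t_n=t$ with $t_1\le1$ and all later steps of length one. With $Z_j=X^{\rm ms}(t_j)$, we have

$$X^{\rm ms}(t)-X(t)=\sum_{j=1}^n\Big[\Phi_{t-t_j}(Z_j)-\Phi_{t-t_j}\big(\Phi_{t_j-t_{j-1}}(Z_{j-1})\big)\Big].$$

Assume inductively that $\|Z_j\|\le C_1+1$ for $j<n$. By (3.1) and Lemma 4.1, the two arguments in each bracket differ by at most $CH^2\log H^{-1}$. The first step causes no singularity, since $Z_0=0$. For small $H$, all the arguments with $j<n$ thus have norm at most $C_1+2$.

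Lemma 4.3 now bounds the sum by $CH^2\log H^{-1}\sum_je^{-c(t-t_j)}$. This is the asserted estimate. It is at most $1$ for $H\le H_0$, which closes the induction.

(ii) Choose $\kappa\in\overline{\mathcal K}$ with a hidden eigenvalue $\lambda<\mu$ and corresponding eigenfunction $w$. Since $\mathcal B^*w=0$, the LQR problem splits into a problem on $w^\perp$ and an uncontrolled problem on the span of $w$. Hence

$$X(t)w=\frac{e^{2(\mu-\lambda)t}-1}{2(\mu-\lambda)}\,w. \tag{4.3}$$

For fixed $t$, Lemma 4.1 shows that $X(t)$ depends continuously on $G_\kappa$. Approximating $\kappa$ from $\mathcal K$ gives the claim. ∎

**Remark 4.5.** In case (i), both solutions are nondecreasing and bounded. The estimate therefore passes to their limits as $t\to\infty$, which solve the algebraic Riccati equations.

## 5. The size of the threshold

Throughout Sections 5.1 and 5.2 we take $d=3$.

### 5.1. A lower bound for hidden eigenvalues

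**Theorem 5.1.** *There is $c=c(\omega)>0$ such that every hidden eigenvalue of every $\kappa\in\mathcal K_{\rm sym}$ is at least $c\,\alpha(\beta/(\beta-\alpha))^4$.*

*Proof.* By scaling we may take $\alpha=1$ and $\beta=1+\eta$. All eigenvalues are at least $3\pi^2$, so it suffices to prove $\lambda\ge c\eta^{-4}$ for small $\eta$.

Extend the eigenfunction $w$ oddly across the faces of $\Omega$, and put $\kappa(Rx)=R\kappa(x)R$ for each of these reflections $R$. Then $-\nabla\cdot\kappa\nabla w=\lambda w$ on the torus $(\mathbb R/2\mathbb Z)^3$, and $|\kappa-I|\le\eta$. All norms in this proof are taken on the torus.

Choose a ball $\omega_0\Subset\omega$ and a smooth $\psi\ge0$ with no critical points outside $\omega_0$. Such a function is obtained by moving the critical points of a Morse function into $\omega_0$. Let $\varphi=e^{\gamma\psi}$ with $\gamma\ge1$, let $\tau\ge\max(1,\sqrt\lambda)$, and set

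$$L=e^{\tau\varphi}(-\Delta-\lambda)e^{-\tau\varphi}=S+\tau(2\nabla\varphi\cdot\nabla+\Delta\varphi),\qquad S=-\Delta-\tau^2|\nabla\varphi|^2-\lambda.$$

For real $v\in H^2$, integration by parts gives

$$\|Lv\|^2\ge\|Sv\|^2+\int4\tau\varphi''(\nabla v,\nabla v)+\big(4\tau^3\varphi''(\nabla\varphi,\nabla\varphi)-\tau\Delta^2\varphi\big)v^2.$$

Here $\varphi''\ge-C\gamma\varphi I$ and $\varphi''(\nabla\varphi,\nabla\varphi)\ge\varphi^3(\gamma^4|\nabla\psi|^4-C\gamma^3)$. Moreover,

$$\int\varphi|\nabla v|^2=(Sv,\varphi v)+\int\big(\tau^2\varphi|\nabla\varphi|^2+\lambda\varphi+\tfrac12\Delta\varphi\big)v^2.$$

Combining these facts and using $\lambda\le\tau^2$, we obtain

$$\|Lv\|^2\ge\tfrac12\|Sv\|^2+\tau^3\int\varphi^3\big(4\gamma^4|\nabla\psi|^4-C\gamma^3\big)v^2-C_\gamma\tau^2\|v\|^2.$$

Fix $\gamma$ large, and then take $\tau\ge\tau_0$. Let $\Lambda=(\tau^2-\Delta)^{1/2}$, and let $\zeta\in C_c^\infty(\omega)$ equal $1$ on $\omega_0$. Since $\|\Lambda^2v\|\le\|Sv\|+C\tau^2\|v\|$, it follows that

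$$\|\Lambda^2v\|\le C\tau^{1/2}\|Lv\|+C\tau^2\|\zeta v\|. \tag{5.1}$$

Now let $v=e^{\tau\varphi}w\in H^1$, and apply (5.1) to $\Lambda^{-1}v$. The symbol of $\Lambda^{-1}$ has Lipschitz constant at most $\tau^{-2}$. Expanding a fixed smooth function $q$ in a Fourier series therefore gives $\|[q,\Lambda^{-1}]\|\le C\tau^{-2}$. Since $\zeta v=0$, we get

$$\|[L,\Lambda^{-1}]v\|+\tau^2\|\zeta\Lambda^{-1}v\|\le C\tau^{-1}\|\Lambda v\|.$$

After increasing $\tau_0$, these terms are absorbed, and $\|\Lambda v\|\le C\tau^{1/2}\|\Lambda^{-1}Lv\|$.

Finally, $Lv=\nabla\cdot F-\tau\nabla\varphi\cdot F$, where $F=e^{\tau\varphi}(\kappa-I)\nabla w$. Hence $\|\Lambda^{-1}Lv\|\le C\|F\|\le C\eta\|\Lambda v\|$. As $v\neq0$, we conclude that $1\le C\eta\tau^{1/2}$ for $\tau=\max(\tau_0,\sqrt\lambda)$. For small $\eta$ this forces $\lambda\ge c\eta^{-4}$. ∎

### 5.2. Compactly supported eigenfunctions

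Let $D=\{x\in\mathbb R^3:1<|x|<3\}$. The aim of this subsection is the following theorem. The smaller size of the anisotropic part is what will give the sharp result for scalar coefficients.

**Theorem 5.2.** *There are absolute constants $\lambda_0$ and $C$ with the following property. For every $\lambda\ge\lambda_0$ there are a measurable function $b$, a measurable symmetric matrix field $\Xi$ and a nonzero $w\in C^1(\mathbb R^3)$, all real and vanishing outside $D$, such that*

$$|b|\le C\lambda^{-1/4},\qquad|\Xi|\le C\lambda^{-1/2},$$

*and $-\nabla\cdot\big(((1+b)I+\Xi)\nabla w\big)=\lambda w$ weakly in $\mathbb R^3$.*

We first fix some notation. Put $N=\lambda^{1/2}$ and $\varepsilon=\lambda^{-1/4}$. On $D$, define

$$s=|x|-2,\qquad\rho=1-s^2,\qquad A=\rho^N,\qquad k=N/\rho,$$

$$P=\nabla\log A=-2sk\,\frac{x}{|x|},\qquad K=(\lambda+|P|^2)^{1/2}=(1+s^2)k.$$

The function $A$ will be the envelope of $w$, and $K$ its local wave number. Note that $\rho$ is comparable to the distance to $\partial D$, and that $1/\rho=\varepsilon^2k$.

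For a positive weight $m$, we distinguish between slow and fast variation:

$$a=O_{\rm s}(m)\ \text{ if }\ |\partial^\nu a|\le C_\nu m(\varepsilon k)^{|\nu|},\qquad a=O_{\rm f}(m)\ \text{ if }\ |\partial^\nu a|\le C_\nu mk^{|\nu|}.$$

The constants are independent of $N$ and of all indices. Only finitely many orders $|\nu|$ are needed, and $N$ is assumed large throughout.

Take a Whitney-type covering of $D$ by balls $B_j=B(x_j,\varepsilon\rho(x_j))$, $j\ge1$, each of which meets at most $n_0$ of the balls. Take also a partition of unity $\chi_j\ge0$ with $\operatorname{supp}\chi_j\subset B_j$ and $\chi_j=O_{\rm s}(1)$. The number $n_0$ is absolute; see [12, Section 1.4].

Call two indices neighbours if their balls meet a common ball of the covering. Choose unit vectors $e_j\perp x_j$, one at a time, so that

$$c_0\le|e_l\cdot e_m|\le1-c_0\qquad\text{for distinct neighbours }l,m. \tag{5.2}$$

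This is possible with an absolute $c_0>0$. Indeed, each of the at most $n_0^2$ earlier neighbours excludes only a portion $O(\sqrt{c_0}+\varepsilon)$ of the unit circle in $x_j^\perp$. This choice has no counterpart in the plane.

We now use signed indices, with $\xi_{\pm j}=\pm K(x_j)e_j$, $\chi_{-j}=\chi_j$ and $B_{-j}=B_j$. Let $I_j$ be the set of signed indices $l$ with $B_l\cap B_j\ne\emptyset$. Writing $E_\Theta=Ae^{\mathrm i\Theta\cdot x}$, we define the real function

$$w_0=\sum_j\chi_jE_{\xi_j}.$$

**Lemma 5.3.** *There are real $b=O_{\rm f}(\varepsilon)$, $w_1=w_0+O_{\rm f}(\varepsilon A)$ and $F_1=O_{\rm f}(\varepsilon^2kA)$ such that*

$$\nabla\cdot((1+b)\nabla w_1)+\lambda w_1=\nabla\cdot F_1\qquad\text{in }D.$$

*Proof.* For $l\in I_j$, the functions $P\cdot\xi_l$ and $K^2-|\xi_l|^2$ vanish at $x_l$. Their derivatives of order $n\ge1$ on $B_l\cup B_j$ are bounded by $Ck^2\rho^{-n}$. Both are therefore $O_{\rm s}(\varepsilon k^2)$ on $B_j$, and so is $\nabla\cdot P$.

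Let $a=O_{\rm s}(1)$ be supported in $B_j$, and let $\Theta$ be a sum of at most three $\xi_l$ with $l\in I_j$. Then

$$(\Delta+\lambda)(aE_\Theta)=\big((K^2-|\Theta|^2)a+O_{\rm s}(\varepsilon k^2)\big)E_\Theta. \tag{5.3}$$

In particular,

$$(\Delta+\lambda)w_0=\varepsilon\sum_jr_jE_{\xi_j},\qquad r_j=O_{\rm s}(k^2),\quad\operatorname{supp}r_j\subset B_j. \tag{5.4}$$

We next compute the effect of an oscillating scalar coefficient. Let $l,m\in I_j$ with $l\ne-m$, and put $\Theta_n=\xi_l+\xi_m+\xi_n$. Then

$$\nabla\cdot\big(ae^{\mathrm i(\xi_l+\xi_m)\cdot x}\nabla w_0\big)=\sum_{n\in I_j}a\chi_n\big(|P|^2-\xi_n\cdot\Theta_n\big)E_{\Theta_n}+O_{\rm f}(\varepsilon k^2A). \tag{5.5}$$

Complex numbers of modulus one satisfy

$$\big||z_1+z_2+z_3|^2-1\big|=|z_1+z_2|\,|z_2+z_3|\,|z_3+z_1|.$$

At each $x\in B_j$, the vectors $\xi_l,\xi_m,\xi_n$ lie within $C\varepsilon k$ of the circle of radius $K(x)$ in the plane $x^\perp$. By this identity and (5.2), we thus have $|K^2-|\Theta_n|^2|\ge ck^2$ unless $n\in\{-l,-m\}$.

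Write $f\equiv f'$ if $f-f'=(\Delta+\lambda)v+O_{\rm f}(\varepsilon k^2A)$, where $v=O_{\rm f}(A)$ and both terms are supported in $B_j$. By (5.3), every term of (5.5) with $n\notin\{-l,-m\}$ is $\equiv0$. With $\sigma_{lm}=|P|^2+\xi_l\cdot\xi_m$, we are left with

$$\nabla\cdot\big(ae^{\mathrm i(\xi_l+\xi_m)\cdot x}\nabla w_0\big)\equiv\begin{cases}a\sigma_{lm}\,(\chi_lE_{\xi_m}+\chi_mE_{\xi_l}),&l\ne m,\\ a\sigma_{ll}\,\chi_lE_{\xi_l},&l=m.\end{cases} \tag{5.6}$$

Let $I_j^+=\{l\in I_j:\xi_l\cdot\xi_j>0\}$. By (5.2), this set contains exactly one index from each pair $\pm l$ in $I_j$, and $\sigma_{lj},\sigma_{ll}\ge ck^2$ for $l\in I_j^+$. Put $q_j=-r_j/\sum_{l\ge1}\chi_l^2$ and

$$g_j=q_j\frac{\chi_j}{\sigma_{jj}}e^{2\mathrm i\xi_j\cdot x}+\sum_{l\in I_j^+\setminus\{j\}}q_j\Big(\frac{\chi_l}{\sigma_{lj}}e^{\mathrm i(\xi_l+\xi_j)\cdot x}-\frac{\chi_j}{\sigma_{ll}}e^{2\mathrm i\xi_l\cdot x}\Big).$$

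All the amplitudes are $O_{\rm s}(1)$ and supported in $B_j$. When (5.6) is applied, the two contributions containing $\chi_l\chi_jE_{\xi_l}$ cancel. Hence

$$\nabla\cdot(g_j\nabla w_0)\equiv q_j\sum_{l\in I_j^+}\chi_l^2E_{\xi_j}=-r_jE_{\xi_j}.$$

We sum over $j$, take real parts and use (5.4). With $b=\varepsilon\operatorname{Re}\sum_jg_j$, this gives a real $\tilde w=w_0+O_{\rm f}(\varepsilon A)$ for which

$$f:=\nabla\cdot((1+b)\nabla\tilde w)+\lambda\tilde w=O_{\rm f}(\varepsilon^2k^2A).$$

It remains to put the residual in divergence form. In polar coordinates $x=r\theta$, define

$$\phi=-r^{-2}\int_r^3t^2f(t\theta)\,dt\quad(s\ge\tfrac14),\qquad\phi=r^{-2}\int_1^rt^2f(t\theta)\,dt\quad(s\le-\tfrac14).$$

Then $\nabla\cdot(\phi\theta)=f$ in these regions. There $|\partial_r\rho|\ge1/2$, so for fixed $n$ the integral of $k^nA$ over the same intervals is at most $Ck^{n-1}A$. This bounds $\phi$ and its angular derivatives. The radial derivatives follow from $\partial_r\phi=f-2\phi/r$. Thus $\phi=O_{\rm f}(\varepsilon^2kA)$.

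Let $\zeta(s)$ be a smooth cutoff that vanishes for $|s|\le1/4$ and equals $1$ for $|s|\ge1/2$. Put $g=\lambda^{-1}(f-\nabla\cdot(\zeta\phi\theta))$. This function is supported in $|s|\le1/2$, where $\lambda$ is comparable to $k^2$, so $g=O_{\rm f}(\varepsilon^2A)$. The lemma holds with $w_1=\tilde w-g$ and $F_1=\zeta\phi\theta-(1+b)\nabla g$. ∎

The flux $F_1$ cannot yet be written as a small matrix times $\nabla w_1$, because $w_1$ may have critical points. The next lemma allows us to move the flux away from them. We use the scaled Hölder norms

$$\|f\|_{n,m}=\sup_{x_0\in D}m(x_0)^{-1}\big\|f(x_0+\cdot/k(x_0))\big\|_{C^{n,1/2}(\{|y|\le1\})}.$$

**Lemma 5.4.** *There are absolute constants $r_0\in(0,1)$ and $M$ with the following property. Let $\vartheta:D\to[0,1]$ satisfy $|\nabla\vartheta|\le C_1k$. Suppose that $\vartheta=1$ on at least half of the volume of every ball $B(x_0,r_0/k(x_0))$, $x_0\in D$. If $\|f\|_{0,kA}<\infty$, then*

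$$(\Delta+\lambda-Mk^2\vartheta)V=f\qquad\text{in }D$$

*has a solution with $\|V\|_{2,A/k}\le C\|f\|_{0,kA}$, where $C$ depends only on $C_1$.*

*Proof.* Put $M=2r_0^{-2}$, and assume that $|f|\le kA$. Suppose first that $V$ solves the equation in $D_t=\{\rho>t\}$ with zero boundary values. Let $S=\max|V|k/A$ be attained at $x_0$, where we may assume $V(x_0)\ge0$. Write $k_0=k(x_0)$ and $m_0=A(x_0)/k_0$.

On $B=B(x_0,r_0/k_0)$ we use the variable $y=k_0(x-x_0)/r_0$. For large $N$ we have $\frac12\le k^2/k_0^2\le2$ and $A/k\le e^{4r_0}m_0$ on $B$.

Let $\Psi$ solve $\Delta_y\Psi=\vartheta\Psi$ in $|y|<1$, with boundary value $1$. The maximum principle gives $5/6\le\Psi\le1$. Since $\vartheta=1$ on half of the ball, Green's representation formula gives $\Psi(0)\le1-c_*$. Here $c_*>0$ is absolute and does not depend on $r_0$. Fix $r_0$ so small that $e^{4r_0}\le3$ and $e^{4r_0}(1-c_*)+r_0^2\le1-c_*/2$.

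As $\lambda\le k^2$, we have

$$(-\Delta+Mk^2\vartheta)V=\lambda V-f\le6(1+S)k_0^2m_0\qquad\text{in }B\cap D_t.$$

The function $m_0\big(e^{4r_0}S\Psi+r_0^2(1+S)(1-|y|^2)\big)$ is a supersolution of this inequality, and it dominates $V$ on $\partial(B\cap D_t)$. Comparing the two at $x_0$ gives

$$S\le(1-c_*/2)S+r_0^2,$$

and so $S\le C$.

This a priori bound implies uniqueness in $D_t$, and the Fredholm alternative then gives existence. By the interior Schauder estimates [9, Chapter 6], a subsequence of these solutions converges locally as $t\to0$ to a solution in $D$ with $|V|\le CA/k$. The same estimates on balls of radius $2/k(x_0)$ give the stated bound. ∎

*Proof of Theorem 5.2.* We first show that $\nabla w_1$ is large on much of every small ball. Fix $x_0\in D$, and put $y=k(x_0)(x-x_0)$, $p=P(x_0)/k(x_0)$ and $\zeta_j=\xi_j/k(x_0)$. For $|y|\le1$,

$$\frac{\nabla w_1(x)}{k(x)A(x)}=h(y)+O(\varepsilon),\qquad h(y)=\sum_{j:\,x_0\in B_j}a_j(p+\mathrm i\zeta_j)e^{\mathrm i\zeta_j\cdot y},$$

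where $a_j=\chi_j(x_0)e^{\mathrm i\xi_j\cdot x_0}$. The sum has at most $2n_0$ terms, with $\sum|a_j|=2$, $|p|\le2$ and $1/2\le|\zeta_j|\le3$. By (5.2), the frequencies $\zeta_j$ are uniformly separated.

These conditions define a compact family of analytic functions $h$, none of which vanishes identically. The zero set of each of them has measure zero. By compactness, there is an absolute $c_1>0$ such that $|h|\ge3c_1$ on at least half of the ball $|y|\le r_0$. For large $N$, the function

$$\vartheta=\min\Big\{1,\Big(\frac{|\nabla w_1|}{c_1kA}-1\Big)_+\Big\}$$

therefore satisfies the hypotheses of Lemma 5.4, with an absolute $C_1$.

For vector fields $V$ we have $\|b\nabla(\nabla\cdot V)\|_{0,kA}\le C\varepsilon\|V\|_{2,A/k}$. Applying Lemma 5.4 componentwise and summing successive corrections, we thus obtain a real vector field $V$ with

$$(\Delta+\lambda-Mk^2\vartheta)V+b\nabla(\nabla\cdot V)=-F_1,\qquad\|V\|_{2,A/k}\le C\varepsilon^2.$$

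Put $w=w_1+\nabla\cdot V$ and $F=Mk^2\vartheta V$. Taking the divergence of the last equation and using Lemma 5.3 gives

$$\nabla\cdot((1+b)\nabla w)+\lambda w=\nabla\cdot F$$

in the sense of distributions on $D$.

Where $\vartheta>0$, we have $|\nabla w|\ge(c_1-C\varepsilon^2)kA$. It follows that $w\ne0$ and that $|F|\le C\varepsilon^2|\nabla w|$ everywhere in $D$. On the set $\{\vartheta>0\}$, define

$$\Xi=-\frac{F\otimes\nabla w+\nabla w\otimes F}{|\nabla w|^2}+\frac{(F\cdot\nabla w)\,\nabla w\otimes\nabla w}{|\nabla w|^4},$$

and put $\Xi=0$ elsewhere. Then $\Xi$ is symmetric, $|\Xi|\le C\varepsilon^2$ and $\Xi\nabla w=-F$. This proves the eigenvalue equation in $D$.

Finally, $|w|+|\nabla w|\le CN\rho^{N-1}$, so the extension of $w$ by zero is $C^1$. Multiplying a test function by a cutoff in $\rho/t$ produces an error that tends to zero with $t$. The equation therefore holds in all of $\mathbb R^3$. ∎

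### 5.3. The threshold

We can now determine the order of $\mu_*$.

**Theorem 5.5.** *Suppose that Assumption 2.1 holds. If $d\le2$, then $\mu_*=\infty$. If $d=3$, then*

$$c\,\alpha\Big(\frac{\beta}{\beta-\alpha}\Big)^4\le\mu_*\le C\,\alpha\Big(\frac{\beta}{\beta-\alpha}\Big)^4,$$

*where $c,C>0$ depend only on $\omega$.*

*Proof.* For $d=1$, hidden eigenvalues are excluded by uniqueness for the ordinary differential system satisfied by $(w,\kappa w')$. For $d=2$, consider a weak solution of $\nabla\cdot\kappa\nabla w+\lambda w=0$ with bounded, measurable and uniformly elliptic $\kappa$. If it vanishes on an open subset of a connected domain, then it vanishes identically [1]. This gives the first assertion.

For $d=3$, the lower bound is Theorem 5.1, since $\overline{\mathcal K}\subset\mathcal K_{\rm sym}$. For the upper bound, let $\eta=\min(1,\beta/\alpha-1)$ and $\varepsilon=c_2\eta$, with a small absolute constant $c_2$. Let $\kappa_0=(1+b)I+\Xi$ be given by Theorem 5.2 for $\lambda=\varepsilon^{-4}$. Choose a ball $B(x_*,3R)\Subset\Omega\setminus\overline\omega$, and set

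$$\kappa(x)=\alpha(1+\eta/2)\,\kappa_0\big((x-x_*)/R\big). \tag{5.7}$$

This coefficient has the hidden eigenvalue $\alpha(1+\eta/2)R^{-2}\varepsilon^{-4}$. Since $\eta^{-1}\le\beta/(\beta-\alpha)$, it only remains to show that $\kappa\in\overline{\mathcal K_{\rm grid}}$.

We use the product construction of Marino and Spagnolo [23]. Consider a constant matrix $(1+b)I+\Xi$ with $|b|\le C\varepsilon$ and $|\Xi|\le C\varepsilon^2$. Its eigenvalues can be written as $t(1-\tau_i^2)$, where $t=1+O(\varepsilon)$ is the largest one and $0\le\tau_i\le C\varepsilon$. In coordinates along its eigenvectors, take the periodic scalar coefficient

$$t\prod_{i=1}^3\big(1+\tau_i\operatorname{sgn}\sin2\pi y_i\big)=1+O(\varepsilon).$$

The corrector in direction $i$ depends only on $y_i$. The $i$th factor has mean $1$ and harmonic mean $1-\tau_i^2$. The homogenized matrix is therefore the given one. If $c_2$ is small, multiplication by $\alpha(1+\eta/2)$ puts all the scalar values in $[\alpha,\beta]$.

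The averages of $\kappa$ over dyadic cubes have the form just considered, and they converge almost everywhere to $\kappa$. Each averaged field is a G-limit of scalar fields with values in $[\alpha,\beta]$. Each such scalar field is in turn an almost everywhere limit of fields in $\mathcal K_{\rm grid}$. The facts listed in Section 2 now give $\kappa\in\overline{\mathcal K_{\rm grid}}$. ∎

**Corollary 5.6.** *Let Assumption 2.1 hold with $d=3$, and let $\mu>C\alpha(\beta/(\beta-\alpha))^4$, with $C$ as in the preceding proof. There is $\kappa\in\mathcal K_{\rm sym}$ for which $\|X(t)-X^{\rm ms}(t)\|$ grows at least exponentially as $t\to\infty$, for every choice of coarse mesh, fine mesh and patch size.*

*Proof.* Take the coefficient (5.7) and its normalized hidden eigenfunction $w$. A piecewise affine $C^1$ function is affine, so $w\notin V_h$. The range of $X^{\rm ms}(t)$ lies in $V_h$. By (4.3), the error is at least

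$$\frac{e^{2(\mu-\lambda)t}-1}{2(\mu-\lambda)}\operatorname{dist}(w,V_h),$$

where $\lambda<\mu$ is the hidden eigenvalue. ∎

## 6. Generalizations and future work

### 6.1. Large terminal weights

The obstruction is also visible in the setting of [20], with $\mu=0$ and a fixed horizon. If $X(0)=\gamma I$, a normalized hidden eigenfunction satisfies $(X(T)w,w)\ge\gamma e^{-2\lambda T}$. For $d=3$, Lemma 4.1 therefore gives

$$\sup_{\kappa\in\mathcal K}\|X(T)\|\ge\gamma e^{-2\mu_*T}.$$

Letting $\gamma\to\infty$ shows that the cost of null control is not uniformly bounded over $\mathcal K_{\rm grid}$, for any contrast larger than one and any horizon.

### 6.2. Other domains

The shape of $\Omega$ matters only in the reflection argument of Theorem 5.1. Theorem 4.4, the planar statement and the upper bound in Theorem 5.5 carry over to connected Lipschitz polygons and polyhedra with the same proofs. We have not proved the matching lower bound for a general polyhedron.

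### 6.3. Quantitative questions

The constants in Theorem 4.4(i) come from compactness, and we have not determined their growth as $\mu$ approaches $\mu_*$. Above the threshold, it would be useful to know how fast the worst infinite-horizon cost grows as the cells of a piecewise constant medium shrink. We also leave open whether $\mu_*(\beta/\alpha-1)^4/\alpha$ has a limit as $\beta/\alpha\to1$.
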